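# Optimal Convergence Rates for Distributed Stochastic Optimization with Shared or Private Inequality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ agents that minimize the average of nonsmooth convex functions subject to inequality constraints, using noisy subgradients, a time-varying directed network, and no intermediate projections onto the feasible set. For strongly convex local objectives and a constraint known to all agents, Yuan, Ho, and Hong proved the rate $O(\ln T/T)$, with a constant that grows with the network. Assuming only quadratic growth of the average objective, we prove the rate
$$O\Big(\frac{\kappa^2L^2+L_n^2}{\sigma T}+\frac{\chi^2L^2}{\sigma T^2}\Big).$$
Here $L$, $L_n$, and $\sigma$ are the Lipschitz, noise, and growth constants, $\kappa$ is the condition number of the constraint, and $\chi$ is the mixing time. The same leading term, free of $N$ and $\chi$, is attained when every agent has a private constraint. The second term is then multiplied by $\kappa^2\ln(2N)$. Lower bounds for zero-respecting algorithms show that both rates are optimal, apart from this logarithm, when the agents' noises may be correlated. For independent noises and a shared constraint, we determine the optimal rate up to logarithms of $N$.

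**Key words.** distributed convex optimization, inequality constraints, stochastic subgradient, convergence rate, lower bounds

**AMS subject classifications.** 93A14, 90C25, 90C15

## 1. Introduction

In multiagent optimization, the feasible set is often described by inequalities that are cheap to evaluate, although projecting onto the set is expensive. For a single machine, Mahdavi et al. [12] showed that one projection at the end suffices, and Yang, Lin, and Zhang [23] obtained the rate $O(1/T)$ in this way for strongly convex objectives. Yuan, Ho, and Hong [24] extended the approach of [12] to time-varying networks. Their main result [24, Theorem 3.2] is the rate $O(\ln T/T)$ for a constraint shared by all agents.

Two later lines of work bear on this rate. The first removes the logarithm but projects at every step; see [25] and, for last iterates with only the average objective strongly convex, [21]. The constants in these bounds depend on the network. The second separates communication from local computation [7, 18]. For unconstrained problems on time-varying networks, the optimal counts are due to Kovalev et al. [6] and, with noise, to Divilkovskiy and Gasnikov [4].

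Less is known when each agent holds its own constraint. Lee and Zavlanos [10] proved convergence of an approximate projection method. With a central server, Lan and Zhang [8] obtained optimal communication bounds for a maximum of local functions that are smooth or have computable proximal maps, and Luo et al. [11] studied softmax weighting of local constraints.

The strongest benchmark we know for our setting comes from applying [4, 6] to an exact penalty. This makes the local Lipschitz constants of order $\kappa L$ for a shared constraint. For private constraints they become of order $N\kappa L$, because one agent's penalty must outweigh all $N$ objectives. Two questions follow. (i) Must the conditioning of a shared constraint increase the cost of communication? (ii) Must private constraints slow convergence by a power of $N$? We answer both in the negative. The table lists $\sigma$ times the error in the average objective, up to absolute constants; $B$ and $\nu$ are the connectivity parameters of Remark 1.

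| | Shared constraint | Private constraints |
|---|---|---|
| [24] | $\frac{N^3B}{\nu}\frac{(\kappa^2L^2+L_n^2)\ln T}{T}$ | not treated |
| Penalty with [4, 6] | $\frac{\kappa^2L^2+L_n^2}{T}+\frac{\chi^2\kappa^2L^2}{T^2}$ | $\frac{N^2\kappa^2L^2+L_n^2}{T}+\frac{N^2\chi^2\kappa^2L^2}{T^2}$ |
| Theorem 3.2 | $\frac{\kappa^2L^2+L_n^2}{T}+\frac{\chi^2L^2}{T^2}$ | $\frac{\kappa^2L^2+L_n^2}{T}+\frac{\chi^2\kappa^2L^2\ln (2N)}{T^2}$ |

Our contributions are the following.

- For a shared constraint, $\kappa$ and $\chi$ occur in different terms. No local objective needs to be strongly convex, a relaxation asked for in the conclusion of [24].
- For private constraints, the leading term is that of a single machine that knows all the constraints. Messages contain at most three vectors. If a strictly feasible point is known, the output is feasible without any projection onto the feasible set.
- We prove corresponding lower bounds, which remain valid when a final projection is allowed. They show that the factor $\kappa^2$ separating the two network terms is necessary.

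Section 2 gives the model, section 3 the algorithms and rates, and section 4 the lower bounds. Section 5 concludes. The lemmas are proved in the appendices.

*Notation and terminology.* We write $\Pi_Y$ for Euclidean projection, $[s]_+=\max\{s,0\}$, and $\Delta a_k=a_k-a_{k-1}$. For a family $a=(a^1,\dots,a^N)$, let $\bar a$ be its average, and put
$$|a|_p=\Big(\frac1N\sum_i\|a^i\|^p\Big)^{1/p},\qquad |a|_\infty=\max_i\|a^i\|,\qquad \langle a,b\rangle_N=\frac1N\sum_i\langle a^i,b^i\rangle .$$
A single vector is identified with a constant family. Matrices of size $N\times N$ act on the index $i$, and $J$ is the matrix with all entries $1/N$. The letter $C$ denotes absolute constants, which we do not optimize.

## 2. Problem setting and assumptions

The problem is
$$\min_{x\in\mathcal X}\ f(x)=\frac1N\sum_{i=1}^Nf^i(x),\qquad \mathcal X=\{x\in\mathbb R^d: g(x)\le0\},\qquad g=\max_i g^i .$$
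All $f^i,g^i:\mathbb R^d\to\mathbb R$ are convex, and $\emptyset\ne\mathcal X\subseteq\mathcal B=\{x:\|x\|\le R\}$. The optimal value is $f^*$ and the solution set is $\mathcal X^*$. In the *shared model*, which is that of [24], $g^i=g$ for all $i$. In the *private model* the $g^i$ may differ.

In each round $t=1,\dots,T$, node $i$ may obtain one noisy subgradient $\nabla f^i(x)+n^i$ at a point of $\mathcal B$, and one value and subgradient of $g^i$. Given the past, $n^i$ has mean zero and second moment at most $L_n^2$. The noises of different nodes may be correlated.

The nodes then communicate: $j$ can send to $i$ if $[W(t)]_{ij}>0$. A *block* is a run of $\chi$ consecutive rounds, and its matrix is the product of its matrices $W(t)$.

**Assumption 1.** Each $W(t)$ is doubly stochastic. Every block matrix $P$ satisfies $\|P-J\|_2\le\frac12$ in the shared model, and $\max_{i,j}|P_{ij}-\frac1N|\le\frac1{2N}$ in the private model.

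**Assumption 2.** We have $\|\nabla f^i\|\le L$ on $\mathcal B$. We have $\|\nabla g^i\|\le L_g$ on $\mathcal B$ in the shared model, and on $\mathbb R^d$ in the private model.

**Assumption 3.** For some $\rho\in(0,L_g]$ and all $x$, $\ \rho\operatorname{dist}(x,\mathcal X)\le[g(x)]_+$.

**Assumption 4.** For some $\sigma\in(0,L/R]$ and all $x\in\mathcal X$, $\ f(x)-f^*\ge\frac\sigma2\operatorname{dist}(x,\mathcal X^*)^2$.

*Remark 1.* In the shared model, these assumptions follow from those of [24]. There, the diagonal and all positive weights are at least $\nu$, and the graphs are jointly strongly connected over periods of $B$ rounds. The entries of a product of $n$ consecutive matrices are then within $(1-\frac{\nu}{4N^2})^{n/B-2}$ of $1/N$ [17]. Hence both forms of Assumption 1 hold with $\chi=O(BN^2\ln(2N)/\nu)$.

Assumption 3 is derived from Slater's condition and the lower bound on $\|\nabla g\|$ in part (ii) of the proof of [24, Theorem 3.2]. Strong convexity on $\mathcal B$ gives quadratic growth. It also gives $\sigma R\le L$, by comparing subgradients at antipodal points of $\mathcal B$.

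Put
$$\kappa=L_g/\rho,\qquad h^i=(2L/\rho)[g^i]_+,\qquad G=2\kappa L,\qquad \Gamma^2=G^2+L_n^2 .$$
The following notation lets us treat the two models together.

| Model | $(p,q)$ | $\mathcal Y$ | $H(x)$ | $M$ | $\Lambda^2$ |
|---|---|---|---|---|---|
| shared | $(2,2)$ | $\mathcal B$ | $2L\operatorname{dist}(x,\mathcal X)$ | $2L$ | $3M^2$ |
| private | $(1,\infty)$ | $\mathbb R^d$ | $\max_ih^i(x)$ | $G$ | $(3+\ln N)M^2$ |

In both models $h^i$ is $G$-Lipschitz on $\mathcal Y$, $H$ is $M$-Lipschitz, and $H\ge2L\operatorname{dist}(\cdot,\mathcal X)$. Moreover, for every block matrix $P$,
$$\langle a,b\rangle_N\le|a|_p|b|_q,\qquad |(P-J)a|_q\le\tfrac12|a|_p\le\tfrac12|a|_q .\tag{2.1}$$
We measure accuracy by
$$\operatorname{Err}(x)=f(\Pi_{\mathcal X}[x])-f^*+\tfrac12H(x).$$
This bounds both the infeasibility of $x$ and the optimality gap after a final projection. The latter is the criterion of [24], divided by $N$.

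## 3. The algorithms and convergence results

### 3.1. Optimization under quadratic growth

Each node solves two local proximal problems approximately, one for its objective and one for its constraint. Keeping them separate removes $\kappa$ from the network term in the shared model. In the private model, the constraints are weighted exponentially by their accumulated violations. The weights need only be normalized to within a factor of two, provided that the normalizer is common to all nodes and never decreases.

For $c>0$, the following local routine takes one block.

**Procedure** $\operatorname{Prox}(h,Y,b)$. Set $w_1=\Pi_Y[b]$ and $A_t=t(t+1)/2$. For $t=1,\dots,\chi$, obtain a possibly noisy subgradient $s_t$ of $h$ at $w_t$, and set
$$\tilde s_t=\frac1{A_t}\sum_{l\le t}ls_l,\qquad w_{t+1}=\Pi_Y[b-c\tilde s_t].$$
Return $y=A_\chi^{-1}\sum_{t\le\chi}tw_{t+1}$, $\ u=(b-y)/c$, and $v=(b-w_{\chi+1})/c$.

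**Algorithm 1** (one stage).

*Input:* $x_0\in\mathcal B^N$, $K\ge1$, $c>0$. Set $\eta=c/256$, $\tau=cG^2$, $S_0=1$, $Z_1=z_0=x_0$, and $Z_0=u_0=\hat u_0=m_0=a_0=0$.

*Iteration* ($k=1,\dots,K$; four blocks each). Let $\zeta_k=Z_k-Z_{k-1}$.

1. In the first block, node $i$ computes
$$(y_k^i,u_k^i,v_k^i)=\operatorname{Prox}(f^i,\mathcal B,\zeta_k^i+cu_{k-1}^i),\qquad (\hat y_k^i,\hat u_k^i,\hat v_k^i)=\operatorname{Prox}(h^i,\mathcal Y,\zeta_k^i+c\hat u_{k-1}^i).$$
2. In the shared model, set $\omega_k^i=1$. In the private model, node $i$ computes
$$\hat V_k^i=\sum_{l\le k}h^i(\hat y_l^i)+\frac c2\|\hat u_k^i\|^2 .$$
The nodes apply the matrix of the second block to the numbers $\exp(\hat V_k^i/\tau)$. In the third block they find the smallest result by repeatedly taking minima of received values. Let $S_k$ be the larger of this minimum and $S_{k-1}$, and set $\omega_k^i=\exp(\hat V_k^i/\tau)/S_k$.
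3. Put $m_k^i=v_k^i+\omega_k^i\hat v_k^i$. With $P_k$ the matrix of the fourth block, compute
$$a_k=P_k(a_{k-1}+\Delta m_k),\qquad z_k=P_kz_{k-1}-\eta a_k,\qquad Z_{k+1}=P_kZ_k+z_k-\eta a_k .$$

*Output:* $x=Z_K/K$.

The minimum in step 2 reaches every node, because block matrices have positive entries in the private model.

**Algorithm 2** (restarts). If $T<2^{12}\chi$, output $0$. Otherwise let $S=\lfloor\log_2(T/(16\chi))\rfloor$. For $s=8,\dots,S$, run Algorithm 1 with $K=2^s$ and $c=2^{18}/(\sigma K)$. Start the first stage at $0$, and each later stage at the previous outputs projected onto $\mathcal B$. In every remaining round, apply $W(t)$ to the outputs of the last stage. Call the result $x_{\rm out}$.

The stages use at most $8\chi2^S\le T/2$ rounds.

In Lemmas 3.1, 3.3, and 3.4 we consider one stage under Assumptions 1–3 and condition on its past. Fix $x^*\in\mathcal X^*$, put $v_0=\hat v_0=0$ and $\omega_0^i=1$, and define
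$$r=|x_0-x^*|_q,\qquad e_k=Z_k-\bar Z_k,\qquad U^2=\sum_{k=1}^K|e_k|_q^2,\qquad D^2=\sum_{k=1}^K|\Delta m_k|_p^2,\qquad \delta=\frac{16c\Gamma^2}{\chi}.$$
The first lemma controls the disagreement by the increments of the vectors $m_k$.

**Lemma 3.1.** *We have $U\le8r+6\eta D$ and*
$$\sum_{k=1}^K\langle m_k,\zeta_k-x^*\rangle_N\le\frac{r^2}{2\eta}+\frac\eta2D^2+(|m_K|_p+D)U .$$

*Proof.* See Appendix A.

Our main result is the following.

**Theorem 3.2.** *Let Assumptions 1–4 hold and $T\ge\chi\log_2(4N)$. In the shared model, Algorithm 2 satisfies*
$$\mathbb E\max_j\operatorname{Err}(x^j_{\rm out})\le C\Big(\frac{\kappa^2L^2+L_n^2}{\sigma T}+\frac{\chi^2L^2}{\sigma T^2}\Big).$$
*In the private model, it satisfies*
$$\mathbb E\max_j\operatorname{Err}(x^j_{\rm out})\le C\Big(\frac{\kappa^2L^2+L_n^2}{\sigma T}+\frac{\chi^2\kappa^2L^2\ln(2N)}{\sigma T^2}\Big).$$

The algorithm queries $f^i$ only on $\mathcal B$. In the analysis we therefore replace $f^i$ by $\min_{y\in\mathcal B}\{f^i(y)+L\|\cdot-y\|\}$, which is convex, $L$-Lipschitz on $\mathbb R^d$, and equal to $f^i$ on $\mathcal B$. The next two lemmas supply the squared increments that absorb the terms involving $D$ in Lemma 3.1.

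**Lemma 3.3.** *The output $x$ of Algorithm 1 satisfies*
$$\mathbb E\Big[K(f(\bar x)-f^*)+\frac c4\sum_k|\Delta v_k|_2^2+\frac c8|v_K|_2^2\Big]\le\mathbb E\Big[\sum_k\langle v_k,\zeta_k-x^*\rangle_N+LU\Big]+cL^2+4K\delta .$$

*Proof.* See Appendix B.

**Lemma 3.4.** *On every sample path,*
$$KH(\bar x)+\frac c{16}\sum_k|\Delta(\omega\hat v)_k|_p^2+\frac c8|\omega_K\hat v_K|_p^2\le\sum_k\langle\omega_k\hat v_k,\zeta_k-x^*\rangle_N+MU+c\big(\Lambda^2-\tfrac32M^2\big)+6K\delta .$$

*Proof.* See Appendix C.

*Proof of Theorem 3.2.* Let $\Phi=f-f^*+H$. This function is $2M$-Lipschitz. Since $f(w)\ge f(\Pi_{\mathcal X}[w])-\frac12H(w)$, we have $\Phi\ge\operatorname{Err}$. Also $\|\Pi_{\mathcal B}[w]-\Pi_{\mathcal X}[w]\|\le\min\{2R,\operatorname{dist}(w,\mathcal X)\}$, so Assumption 4 gives
$$\operatorname{dist}(\Pi_{\mathcal B}[w],\mathcal X^*)^2\le4R\operatorname{dist}(w,\mathcal X)+\frac4\sigma\big(f(\Pi_{\mathcal X}[w])-f^*\big)\le\frac4\sigma\Phi(w).\tag{3.1}$$
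We bound one stage, then the restarts, and finally the error at each node.

(i) Add Lemmas 3.3 and 3.4 and apply Lemma 3.1. Using $L\le M/2$, $|\cdot|_p\le|\cdot|_2$, and $\frac1{20}(\alpha+\beta)^2\le\frac14\alpha^2+\frac1{16}\beta^2$, we get
$$\mathbb E\Big[K\Phi(\bar x)+\frac{cD^2}{20}+\frac{c|m_K|_p^2}{16}\Big]\le\frac{128r^2}c+\mathbb E\Big[\frac{cD^2}{512}+(|m_K|_p+D+2M)U\Big]+c(\Lambda^2-M^2)+10K\delta .$$
Young's inequality and the bound on $U$ in Lemma 3.1 give
$$(|m_K|_p+D+2M)U\le\frac{c|m_K|_p^2}{16}+\frac{cD^2}{40}+cM^2+\frac{15U^2}c,\qquad \frac{17U^2}c\le\frac{2176r^2}c+\frac{cD^2}{50}.$$
Since $\frac1{512}+\frac1{40}+\frac1{50}<\frac1{20}$, it follows that
$$\mathbb E\Big[K\Phi(\bar x)+\frac{2U^2}c\Big]\le\frac{2304r^2}c+c\Lambda^2+10K\delta.\tag{3.2}$$
As $U\ge|e_K|_q=K|x-\bar x|_q$, one of the two copies of $U^2/c$ suffices to give
$$\mathbb E\Big[\Phi(\bar x)+\frac Kc|x-\bar x|_q^2\Big]\le\frac{2304r^2}{cK}+\frac{c\Lambda^2}K+\frac{160c\Gamma^2}\chi .\tag{3.3}$$
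Assumption 4 was not used in this part.

(ii) If $T<2^{12}\chi$, the theorem follows from $\Phi(0)\le2MR\le M^2/\sigma$. Otherwise let $\Psi_s$ be the unconditional expectation on the left of (3.3) for stage $s$, and put
$$\varepsilon_s=\frac{2^{18}}\sigma\Big(\frac{\Lambda^2}{4^s}+\frac{160\Gamma^2}{2^s\chi}\Big).$$
Writing $r_s$ for the value of $r$ in stage $s$, (3.3) gives $\Psi_s\le\frac\sigma{64}\mathbb Er_s^2+\varepsilon_s$. Since $r_8\le R\le L/\sigma$, we have $\Psi_8\le2\varepsilon_8$.

Let $x$ be the output of stage $s$. For stage $s+1$, take $x^*$ to be the solution nearest to $\Pi_{\mathcal B}[\bar x]$. By (3.1) and $K/c\ge\sigma/4$,
$$\mathbb Er_{s+1}^2\le\mathbb E\Big[2|x-\bar x|_q^2+\frac8\sigma\Phi(\bar x)\Big]\le\frac8\sigma\Psi_s .$$
Hence $\Psi_{s+1}\le\Psi_s/8+\varepsilon_{s+1}$. Because $\varepsilon_s\le4\varepsilon_{s+1}$, induction gives $\Psi_S\le2\varepsilon_S$.

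(iii) Let $x$ be the output of the last stage. The remaining rounds preserve $\bar x$, do not increase the disagreement in any of our norms, and contain at least $\frac12\log_2N$ disjoint blocks. Since $|\cdot|_\infty\le\sqrt N|\cdot|_q$, (2.1) gives $|x_{\rm out}-\bar x|_\infty\le|x-\bar x|_q$. Thus
$$\max_j\Phi(x_{\rm out}^j)\le\Phi(\bar x)+2M|x-\bar x|_q\le\Phi(\bar x)+\frac Kc|x-\bar x|_q^2+\frac{cM^2}K.\tag{3.4}$$
The expectation of the right side is at most $3\varepsilon_S$. As $2^S>T/(32\chi)$, the theorem follows, even with $\Phi$ in place of $\operatorname{Err}$. ∎

*Remark 2.* In the range of the theorem, the first term dominates once $T\ge\chi^2/\kappa^2$ in the shared model, and once $T\ge\chi^2\ln(2N)$ in the private model.

*Remark 3.* Several ingredients are known. The penalty comes from [12, 23], the local routine is regularized dual averaging [22], and the restarts follow [5]. Inexact local proximal steps are the basis of [4, 6, 7], and the use of separate, quadratically coupled copies of the variable appears in [19]. Step 3 combines gradient extrapolation [9, 16] with gradient tracking [13]. Exponential weights correspond to entropy smoothing [15]; see also [8, 11]. What we add is Lemma 3.4, which treats inexactly solved constraints with coarsely normalized weights, and its pairing with Lemma 3.1 in the norms $(1,\infty)$. This pairing is what avoids powers of $N$.

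In the private model, no node can project onto $\mathcal X$. A strictly feasible point makes this unnecessary.

**Corollary 3.5.** *In the private model, suppose that the nodes know a point $x^\circ$ and $\gamma>0$ with $g(x^\circ)\le-\gamma$. Then Assumption 3 holds with $\rho=\gamma/(2R)$. Under the other hypotheses of Theorem 3.2, after $2\chi$ further rounds all nodes hold the same $\tilde x\in\mathcal X$, and $\mathbb Ef(\tilde x)-f^*$ obeys the second bound of that theorem with this $\rho$.*

*Proof.* For $x\in\mathbb R^d$, put
$$\tilde x=x^\circ+\frac{\gamma}{\gamma+[g(x)]_+}(x-x^\circ).$$
Convexity gives $g(\tilde x)\le0$, and
$$\|x-\tilde x\|=\frac{[g(x)]_+}\gamma\|\tilde x-x^\circ\|\le\frac{2R}{\gamma}[g(x)]_+.\tag{3.5}$$
This proves Assumption 3 and $f(\tilde x)-f^*\le\Phi(x)$. The nodes use one block to agree on the lexicographically smallest output $x$, and another to compute $\max_ig^i(x)$. ∎

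### 3.2. Non-strongly convex optimization

Without growth, one stage is enough.

**Theorem 3.6.** *Let Assumptions 1–3 hold and $T\ge\chi\max\{8,\log_2(4N)\}$. Run Algorithm 1 from $0$ with $K=\lfloor T/(8\chi)\rfloor$ and $c=R(\Lambda^2+K\Gamma^2/\chi)^{-1/2}$, and apply $W(t)$ in the remaining rounds. Then*
$$\mathbb E\max_j\operatorname{Err}(x_{\rm out}^j)\le CR\Big(\frac{\kappa L+L_n}{\sqrt T}+\frac{\chi\Lambda}T\Big).$$

*Proof.* Combine (3.3) and (3.4), using $r\le R$ and $K\ge T/(16\chi)$. ∎

### 3.3. Independent noises

When the noises are large and independent, it pays to average them across the network.

**Theorem 3.7.** *In the shared model, let Assumptions 1–4 hold, and let the noises of different nodes be independent given the past. A variant of Algorithm 2 satisfies, for all $T\ge1$,*
$$\mathbb E\max_j\operatorname{Err}(x^j_{\rm out})\le C\,\frac{(\kappa^2+\chi\ln(2N))L^2+L_n^2/N}{\sigma T}.$$

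*Proof.* Use blocks of length $\chi'=\chi\lceil\log_2(2N)\rceil$, so that $\|P-J\|_2\le1/(2N)$ for each block matrix. Change the computation of $v_k$ as follows. Node $i$ averages $\chi'$ noisy subgradients at $y=\Pi_{\mathcal B}[\zeta_k^i]$. If $\zeta_k^i\ne y$, it adds $2L(\zeta_k^i-y)/\|\zeta_k^i-y\|$, a device from [3]. The nodes then apply the matrix $Q_k$ of the second block to these vectors and call the result $v_k$.

Let $\mu_k$ be the conditional mean of the vectors before mixing. Then $|\mu_k|_\infty\le3L$. Since $\langle\zeta_k^i-y,y-x^*\rangle\ge0$,
$$\langle\mu_k^i,\zeta_k^i-x^*\rangle\ge f^i(y)-f^i(x^*)+L\|\zeta_k^i-y\|\ge f^i(\zeta_k^i)-f^i(x^*).$$
Convexity and $\sum_k\zeta_k=K\bar x+e_K$ now give
$$K(f(\bar x)-f^*)\le\sum_k\langle\mu_k,\zeta_k-x^*\rangle_N+LU .$$
The conditional mean of $v_k$ is $Q_k\mu_k$, and $\mu_k-Q_k\mu_k$ has average zero. Therefore
$$\sum_k\langle\mu_k-Q_k\mu_k,\zeta_k-x^*\rangle_N\le6L\sum_k|\Delta e_k|_2\le12L\sqrt K\,U\le36cKL^2+U^2/c .$$
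Splitting $Q_k=J+(Q_k-J)$ and using independence gives $\mathbb E|v_k|_2^2\le9L^2+2L_n^2/(N\chi')$. Hence Lemma 3.3 holds with $cL^2+4K\delta$ replaced by
$$cK\big(54L^2+4L_n^2/(N\chi')\big)+\mathbb EU^2/c .$$
The last term is absorbed by the spare copy in (3.2). The constraint oracle is exact, so the proof of Lemma 3.4 applies with $\delta=16cG^2/\chi'$. Thus (3.3) holds with $\chi'$ in place of $\chi$ and $G^2+\chi'L^2+L_n^2/N$ in place of $\Gamma^2$.

Parts (ii) and (iii) are unchanged, except that one block now suffices in (iii). For $T\ge2^{12}\chi'$, the term $\chi'^2L^2/T^2$ is at most $\chi'L^2/T$. For smaller $T$, use $\Phi(0)\le4L^2/\sigma$. ∎

## 4. Lower bounds

Following [2], call a possibly randomized algorithm *zero-respecting* if each node's queries and output are supported on the coordinates it has discovered. Initially there are none. A node discovers the supports of the subgradients it obtains and, upon communication, every coordinate discovered by its in-neighbors. Message sizes are unrestricted. This class contains the algorithms above and that of [24], and corresponds to the span assumptions of [6, 18]. The final projection in the error criterion is exact and unrestricted.

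**Theorem 4.1.** *Let $N$ be even, $T\ge\chi\ge1$, $\kappa\ge16$, $L,\sigma>0$, and $L_n\ge0$. In each case below, there is an instance satisfying Assumptions 1–4, with every $f^i$ $\sigma$-strongly convex, on which every zero-respecting algorithm has expected error at least $\min\{L^2,E\}/(C\sigma)$ at every node.*

*(a) Shared model:* $\displaystyle E=\frac{\kappa^2L^2+L_n^2}T+\frac{\chi^2L^2}{T^2}$.

*(b) Private model:* $\displaystyle E=\frac{\kappa^2L^2+L_n^2}T+\frac{\chi^2\kappa^2L^2}{T^2}$.

*(c) Shared model with independent noises:* $\displaystyle E=\frac{\kappa^2L^2+L_n^2/N+\min\{L_n^2,\chi L^2/\ln N\}}T+\frac{\chi^2L^2}{T^2}$.

*The error of an output $x$ is $f(\Pi_{\mathcal X}[x])-f^*$ in (a) and (c), and $\operatorname{Err}(x)$ in (b).*

*Proof.* The constructions adapt the maximum function of [14], the chain of [1], and the Bernoulli oracle used in [20].

Take $W(t)=J$ when $\chi$ divides $t$, and $W(t)=I$ otherwise. This network satisfies Assumption 1, and also the conditions of Remark 1 with $B=\chi$ and $\nu=1/N$. The run consists of $\lceil T/\chi\rceil$ periods within which the nodes are isolated.

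It suffices to treat each summand of $E$ separately. Put $L_0=L/3$ and $k=\kappa/8\ge2$. Each instance has parameters $\lambda\le L_0$ and $n$, and we set
$$b=\frac\lambda{2\sigma},\qquad R=2b,\qquad y^\circ=\frac b{\sqrt n}\mathbf 1\in\mathbb R^n,\qquad f^i=\varphi^i+\frac\sigma2\|\cdot\|^2 .$$
Each $\varphi^i$ will be convex and $2L_0$-Lipschitz, so $\|\nabla f^i\|\le L$ on $\mathcal B$. Each $g^i$ will be $2$-Lipschitz, with $\rho=2/\kappa$. Unless stated otherwise, $g^i(x)=\|x\|-R$ and there is no noise. Oracles select the least maximizing index, and select the subgradient $0$ for a norm at its zero.

We show that $f^*\le\frac58\sigma b^2$ and that, with probability at least $\frac12$, the error plus $f^*$ is at least $\lambda b/2=\sigma b^2$. The expected error is then at least $3\lambda^2/(64\sigma)$. A shared instance is also a private instance, with no smaller error.

(i) *The term $\kappa^2L^2/T$.* Let $n=64T$, $\lambda=L_0\min\{1,k/\sqrt n\}$, and $x=(\alpha,\beta,y)\in\mathbb R^{2+n}$. With $s(y)=\langle y,\mathbf 1\rangle/\sqrt n$, define
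$$\varphi^i(x)=L_0|\alpha|+L_0\big[s(y)-\tfrac b2-\beta\big]_+,\qquad g(x)=\max\Big\{\max_j(y_j^\circ-y_j)-\frac\alpha k,\ \|x\|-R\Big\}.$$
Since $g(b,0,y^\circ)=-b/k$, (3.5) gives $\rho=1/(4k)=2/\kappa$. The feasible point $(0,b/2,y^\circ)$ has value $\frac58\sigma b^2$.

At a point of $\mathcal B$ with $\beta=0$ and at most $T$ nonzero entries in $y$, we have $s(y)\le R/8=b/4$. The hinge is inactive there, so an objective query reveals no new coordinate. Constraint queries raise the largest discovered index of $y$ by at most one per round. By induction, $\beta$ is never discovered.

The set $\mathcal X$ is invariant under $\beta\mapsto-\beta$, so the projected output also has $\beta=0$. At such a feasible point, $s(y)\ge b-\sqrt n|\alpha|/k$. Hence
$$f\ge\lambda\frac{\sqrt n|\alpha|}k+\lambda\Big(\frac b2-\frac{\sqrt n|\alpha|}k\Big)=\frac{\lambda b}2 .$$

(ii) *The network terms.* Let $n=\lceil T/\chi\rceil+1\le3T/\chi$. With the constant $y_0=b/\sqrt n$, put
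$$\psi_1(y)=\Big(\sum_{j\text{ odd}}(y_{j-1}-y_j)^2\Big)^{1/2},\qquad \psi_2(y)=\Big(\sum_{j\text{ even}}(y_{j-1}-y_j)^2\Big)^{1/2},$$
where $1\le j\le n$. Both are $\sqrt2$-Lipschitz and vanish at $y^\circ$. Let $\psi^i=\psi_1$ at half of the nodes and $\psi^i=\psi_2$ at the others.

Each function couples disjoint pairs of consecutive coordinates. The largest discovered index therefore grows by at most one per period, and every output has $y_n=0$. By the Cauchy–Schwarz inequality, $y_n=0$ implies $\psi_1+\psi_2\ge b/n$.

In the shared model, take $\varphi^i=L_0\psi^i$ and $\lambda=L_0/n$. Then $f^*\le f(y^\circ)=\sigma b^2/2$. Projection onto the ball preserves $y_n=0$, so $f\ge\lambda b/2$ at the projected output.

In the private model, take $x=(\alpha,y)$, $\lambda=L_0\min\{1,k/n\}$, and
$$\varphi^i(x)=L_0|\alpha|,\qquad g^i(x)=\max\{\psi^i(y)-\alpha/k,\ \|x\|-R\}.$$
As before, $g(b,y^\circ)=-b/k$ gives $\rho=1/(4k)$, and $f^*\le f(0,y^\circ)=\sigma b^2/2$. Projection changes $\alpha$ by at most $[g(x)]_+/\rho$. So at an output $x$,
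$$\operatorname{Err}(x)+f^*\ge L_0|\alpha|+\frac{L-L_0}\rho[g(x)]_+\ge L_0|\alpha|+kL_0\Big(\frac b{2n}-\frac\alpha k\Big)\ge\frac{\lambda b}2 .$$

(iii) *The terms $L_n^2/T$ and $L_n^2/(NT)$.* Here and in (iv), assume $L_n>0$. In dimension one, let $\varphi^i(x)=\sigma b(b-x)$, so that $f(0)=\sigma b^2$ and $f^*=\sigma b^2/2$. The oracle returns $\sigma x-\sigma b\xi/\pi$, where $\xi$ is a fresh Bernoulli variable with mean $\pi$. With $\lambda=\min\{L_0,L_n\sqrt\pi\}$, the variance is at most $L_n^2$.

For (a) and (b), let all nodes share $\xi$ in each round and take $\pi=1/(2T)$. For (c), use independent variables and $\pi=1/(2NT)$. With probability at least $\frac12$, every $\xi$ vanishes and every output is $0$.

(iv) *The remaining term in (c).* Let $\pi=\min\{1,L^2/L_n^2\}$ and
$$n=\big\lceil2\lceil T/\chi\rceil(\ln N+2\pi\chi)\big\rceil,\qquad \lambda=L_0/\sqrt n,\qquad \varphi^i(y)=L_0\max_j(y_j^\circ-y_j).$$
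The oracle multiplies the subgradient of $\varphi^i$ by $\xi/\pi$, with independent Bernoulli variables of mean $\pi$. Its variance is at most $L_n^2$.

In one period, the largest discovered index grows by at most $\max_iX_i$, where $X_i\sim\operatorname{Bin}(\chi,\pi)$. We have
$$\mathbb E\max_iX_i\le\ln\big(N\,\mathbb Ee^{X_1}\big)\le\ln N+2\pi\chi .$$
By Markov's inequality, all outputs have $y_n=0$ with probability at least $\frac12$. In that case $f\ge\lambda b$ after projection, whereas $f^*\le\sigma b^2/2$. Finally, $n\le CT(\pi+\ln N/\chi)$, which gives the stated term. ∎

*Remark 4.* The gap $f(\Pi_{\mathcal X}[x])-f^*$ never exceeds $2L^2/\sigma$. Thus, in the common range of the theorems, (a) matches Theorem 3.2 up to an absolute constant. Whenever $E\le L^2$, part (b) matches it apart from $\ln(2N)$ in the second term. For independent noises, as in [24], part (c) matches the better of Theorems 3.2 and 3.7 within a factor $O(\ln^2(2N))$, and within an absolute constant if $L_n\le\kappa L$.

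## 5. Conclusion

Distributed stochastic optimization with inequality constraints admits an $O(1/T)$ rate without intermediate projections, with a leading constant that depends on neither the network nor the number of agents. This holds even for private constraints, whose extra cost is confined to the $1/T^2$ term. Our lower bounds concern zero-respecting algorithms, high dimension, and the worst network with a given mixing time. We leave open whether the remaining logarithms of $N$ are necessary, and whether the same rates are attainable without a known bound on $\chi$.

## Appendix A. Proof of Lemma 3.1

Let $\alpha_k=|a_k-\bar a_k|_q$ and $\beta_k=|z_k-\bar z_k|_q$. Then $\alpha_0=0$, $e_0=0$, and $|e_1|_q=\beta_0\le2r$. By (2.1),
$$\alpha_k\le\tfrac12\alpha_{k-1}+\tfrac12|\Delta m_k|_p,\qquad \beta_k\le\tfrac12\beta_{k-1}+\eta\alpha_k,\qquad |e_{k+1}|_q\le\tfrac12|e_k|_q+\beta_k+\eta\alpha_k .$$
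Taking Euclidean norms over $0\le k\le K$ gives, in turn,
$$\|\alpha\|\le D,\qquad \|\beta\|\le4r+2\eta D,\qquad U\le2(\|\beta\|+\eta\|\alpha\|)\le8r+6\eta D .$$

Double stochasticity gives $\bar a_k=\bar m_k$, $\ \bar z_k=\bar z_{k-1}-\eta\bar m_k$, and $\bar\zeta_k=\bar z_{k-1}-\eta\bar m_{k-1}$. Therefore
$$\langle\bar m_k,\bar\zeta_k-x^*\rangle=\frac{\|\bar z_{k-1}-x^*\|^2-\|\bar z_k-x^*\|^2}{2\eta}+\frac\eta2\|\Delta\bar m_k\|^2-\frac\eta2\|\bar m_{k-1}\|^2 .$$
These terms sum to at most $r^2/(2\eta)+\eta D^2/2$. Since $\zeta_k-\bar\zeta_k=\Delta e_k$, what remains is
$$\sum_k\langle m_k,\Delta e_k\rangle_N=\langle m_K,e_K\rangle_N-\sum_k\langle\Delta m_k,e_{k-1}\rangle_N\le(|m_K|_p+D)U .\qquad ∎$$

## Appendix B. Proof of Lemma 3.3

**Lemma B.1.** *For either call of $\operatorname{Prox}(h,Y,b)$ in Algorithm 1 and any fixed $w\in Y$, conditionally on the past,*
$$\mathbb E\Big[h(y)+\frac c2\|u\|^2+\frac c2\|v\|^2-\langle v,b-w\rangle\Big]\le h(w)+\delta,\qquad c\,\mathbb E\|u-v\|^2\le4\delta .$$
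*For the constraint call, both inequalities hold without expectation.*

*Proof.* Let $Q(w)=\|w-b\|^2/(2c)$. The point $w_{t+1}$ minimizes $F_t=\sum_{l\le t}l(\langle s_l,\cdot\rangle+Q)$ over $Y$. Induction on $t$, followed by strong convexity, gives
$$\sum_{t\le\chi}t\big(\langle s_t,w_{t+1}\rangle+Q(w_{t+1})\big)\le F_\chi(w_{\chi+1})\le F_\chi(w)-\frac{A_\chi}{2c}\|w-w_{\chi+1}\|^2.\tag{B.1}$$
With $\tilde s_0=0$, nonexpansiveness of the projection gives
$$d_t:=\|w_{t+1}-w_t\|\le\frac{2c}{t+1}\|s_t-\tilde s_{t-1}\| .$$
As $\mathbb E\|s_t\|^2\le\Gamma^2$, we get $(\mathbb Ed_t^2)^{1/2}\le4c\Gamma/(t+1)$. If $n_t$ is the noise in $s_t$, then
$$h(w_{t+1})-h(w)\le\langle s_t,w_{t+1}-w\rangle+(\Gamma+\|s_t\|)d_t-\langle n_t,w_t-w\rangle .$$
The last term has mean zero, and the middle one has mean at most $8c\Gamma^2/(t+1)$. Multiply by $t$, sum, and use (B.1) and convexity:
$$\mathbb E\Big[h(y)+Q(y)+\frac{\|w-w_{\chi+1}\|^2}{2c}\Big]\le h(w)+Q(w)+\delta.\tag{B.2}$$
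Substituting $y=b-cu$ and $w_{\chi+1}=b-cv$ proves the first claim.

Now let $w$ minimize $h+Q$ over $Y$. Strong convexity and (B.2) give $\mathbb E[\|y-w\|^2+\|w-w_{\chi+1}\|^2]\le2c\delta$. The second claim follows because $c(u-v)=w_{\chi+1}-y$. The constraint call is deterministic given $b$. ∎

*Proof of Lemma 3.3.* Fix a node and either of its two sequences of calls, and drop superscripts and hats. Put $V_k=\sum_{l\le k}h(y_l)+\frac c2\|u_k\|^2$. Lemma B.1 with $b=\zeta_k+cu_{k-1}$ and $w=x^*$ gives
$$\mathbb E\Delta V_k\le h(x^*)+\mathbb E\Big[\langle v_k,\zeta_k-x^*\rangle-\frac c2\|v_k-u_{k-1}\|^2\Big]+\delta .$$
Since $\|v_k-u_{k-1}\|^2\ge\frac12\|\Delta v_k\|^2-\|u_{k-1}-v_{k-1}\|^2$, we obtain
$$\mathbb E\Big[\Delta V_k+\frac c4\|\Delta v_k\|^2\Big]\le h(x^*)+\mathbb E\langle v_k,\zeta_k-x^*\rangle+3\delta.\tag{B.3}$$

Next let $\tilde y=K^{-1}\sum_ky_k\in Y$. From $c\Delta u_k=\zeta_k-y_k$ we get $K(\bar x-\tilde y)=cu_K-e_K$. For any $M'\ge0$, convexity and $M'\|u_K\|\le M'^2+\frac14\|u_K\|^2$ give
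$$V_K\ge K\big(h(\tilde y)+M'\|\bar x-\tilde y\|\big)-M'\|e_K\|-cM'^2+\frac c4\|u_K\|^2.\tag{B.4}$$
Lemma B.1 also gives
$$\frac c4\mathbb E\|u_K\|^2\ge\frac c8\mathbb E\|v_K\|^2-\delta.\tag{B.5}$$
Take $h=f^i$ and $M'=L$. The parenthesis in (B.4) is then at least $f^i(\bar x)$. Sum (B.3) over $k$, combine it with (B.4) and (B.5), and average over the nodes. ∎

## Appendix C. Proof of Lemma 3.4

For the constraint calls, (B.3)–(B.5) hold on every sample path, and $h^i(x^*)=0$. We take $M'=M$ in (B.4).

*Shared model.* By Assumption 3,
$$h^i(\tilde y)+M\|\bar x-\tilde y\|\ge2L\operatorname{dist}(\tilde y,\mathcal X)+2L\|\bar x-\tilde y\|\ge H(\bar x).$$
The claim follows as in the last step of Appendix B, with the smaller remainder $cM^2+4K\delta$.

*Private model.* Here $\mathcal Y=\mathbb R^d$, so $\hat v_k^i$ is an average of subgradients of $h^i$ and $\|\hat v_k^i\|\le G$. By Assumption 1, the minimum found in step 2 lies between one half of the true average of $\exp(\hat V_k^i/\tau)$ and that average. Consequently,
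$$\bar\omega_k\le2,\qquad S_k\ge S_{k-1},\qquad\text{and}\qquad\bar\omega_k\ge1\ \text{ whenever }S_k>S_{k-1}.\tag{C.1}$$

For $\alpha,\beta>0$ we have $\alpha\ln(\alpha/\beta)\ge\alpha-\beta+(\sqrt\alpha-\sqrt\beta)^2$. The Cauchy–Schwarz inequality and (C.1) give $|\Delta\omega_k|_1^2\le8|\sqrt{\omega_k}-\sqrt{\omega_{k-1}}|_2^2$. Since $\hat V_k^i=\tau\ln(\omega_k^iS_k)$, these facts and (C.1) yield
$$\frac1\tau\langle\omega_k,\Delta\hat V_k\rangle_N=\Big\langle\omega_k,\ln\frac{\omega_k}{\omega_{k-1}}\Big\rangle_N+\bar\omega_k\ln\frac{S_k}{S_{k-1}}\ge\Delta\bar\omega_k+\frac18|\Delta\omega_k|_1^2+\ln\frac{S_k}{S_{k-1}} .$$
Sum over $k$ and use
$$\bar\omega_K-1+\ln S_K\ge\ln(\bar\omega_KS_K)\ge\frac1\tau\max_i\hat V_K^i-\ln N .$$
For an upper bound on the same sum, multiply (B.3) by $\omega_k^i$, average over $i$, and sum over $k$. As $\tau=cG^2$, the result is
$$\max_i\hat V_K^i+\sum_k\Big(\frac{cG^2}8|\Delta\omega_k|_1^2+\frac c{4N}\sum_i\omega_k^i\|\Delta\hat v_k^i\|^2\Big)\le\sum_k\langle\omega_k\hat v_k,\zeta_k-x^*\rangle_N+cG^2\ln N+6K\delta.\tag{C.2}$$

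From $\Delta(\omega\hat v)_k=\omega_k\Delta\hat v_k+\hat v_{k-1}\Delta\omega_k$ and $\bar\omega_k\le2$, we get
$$|\Delta(\omega\hat v)_k|_1^2\le\frac4N\sum_i\omega_k^i\|\Delta\hat v_k^i\|^2+2G^2|\Delta\omega_k|_1^2 .$$
Thus the $k$th summand on the left of (C.2) is at least $\frac c{16}|\Delta(\omega\hat v)_k|_1^2$.

Each $h^i$ is $M$-Lipschitz with $M=G$, so (B.4) gives $\max_i\hat V_K^i\ge KH(\bar x)-MU-cM^2$. Finally, $|\omega_K\hat v_K|_1\le2M$, so $\frac c8|\omega_K\hat v_K|_1^2\le\frac12cM^2$. Inserting these three estimates into (C.2) proves the lemma. ∎
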